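# On the Distribution of Dirichlet Jumps Given Finitely Many Frequency Spectra

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The law of the ordered jumps of a Dirichlet process is identified by its frequency spectra of all orders. This paper examines what remains determined when only the first $k$ spectra are prescribed, for a fixed strength parameter. The probability that no jump exceeds $1/u$ is determined exactly if and only if $u\le k+1$. As $k\to\infty$, it is determined up to a vanishing relative error for $u\le k+0.278\,k/\log k$, but not for $u\ge k+ck/\log k$ with any fixed $c>1$. From $u=2k+O(1)$ onwards it can be zero. For the joint law of the $i$ largest jumps, the worst possible total variation error is $\exp\{-j\log j-j\log\log j+O(j)\}$ as $j=k-i\to\infty$, uniformly in $i$. The main lower bounds come from a gas of hard rods in which some rods have negative length.

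KEY WORDS: *Bonferroni inequalities, Dickman function, frequency spectrum, hard rods, jump sizes, Poisson–Dirichlet distribution, size-biased sampling.*

## 1. Introduction and summary

Let $\beta_{(1)}>\beta_{(2)}>\cdots$ be the ordered jumps of a Dirichlet process with strength parameter $a>0$ and a non-atomic base measure. They follow the Poisson–Dirichlet distribution of Kingman (1975). Viewed as a point process, they have factorial moment densities

$$t_j(x_1,\ldots,x_j)=a^j\,\frac{(1-x_1-\cdots-x_j)^{a-1}}{x_1\cdots x_j},\qquad x_1+\cdots+x_j<1,\tag{1.1}$$

which Watterson (1976) called frequency spectra. Hjort and Ongaro (2003, Sections 5 and 6) derive (1.1) by size-biased sampling and point out that the $t_j$ together identify the law of the jumps. They then recover the distribution of the largest jumps by inclusion and exclusion; see also Griffiths (1988) and Handa (2009). Their formula (6.3) for

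$$\rho(u)=\Pr\{\beta_{(1)}\le 1/u\}$$

uses all spectra of order less than $u$. Our question is how many of these could be dispensed with, by any argument at all.

Consider laws of random sequences $x_1\ge x_2\ge\cdots\ge0$ with sum one. The $j$th spectrum of such a law is the expected counting measure of ordered $j$-tuples of positive terms with distinct indices. Let $\mathcal P_k$ consist of the laws whose spectra of orders $1,\ldots,k$ are given by (1.1). Let $\rho_k^-(u)$ and $\rho_k^+(u)$ be the infimum and supremum of $\Pr\{x_1\le1/u\}$ over $\mathcal P_k$. Throughout, $a$ is fixed and constants may depend on it. We prove the following.

(a) For every $k\ge1$, $\rho_k^-(u)=\rho_k^+(u)$ if and only if $u\le k+1$.

(b) Let $c_0=0.2784\ldots$ solve $c_0e^{1+c_0}=1$. For fixed $c<c_0$, both $\rho_k^\pm(u)/\rho(u)$ tend to one as $k\to\infty$, uniformly in $u\le k+ck/\log k$.

(c) For fixed $c>1$, $\rho_k^-(u)/\rho(u)\to0$ as $k\to\infty$, uniformly in $u\ge k+ck/\log k$.

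(d) For every $k\ge 1$ and $u\ge2k+(1-2^{-1/a})^{-1}$, some law in $\mathcal P_k$ has $x_1>1/u$ almost surely.

(e) The largest total variation distance, over $\mathcal P_k$, between the laws of $(x_1,\ldots,x_i)$ and $(\beta_{(1)},\ldots,\beta_{(i)})$ is $\exp\{-j\log j-j\log\log j+O(j)\}$ as $j=k-i\to\infty$, uniformly in $i$.

Thus, for a vanishing relative error, the number of spectra that can be saved in the formula for $\rho(u)$ is of exact order $u/\log u$. We do not close the gap between the constants in (b) and (c).

The closest earlier work is of two kinds. Arratia, Kochman and Miller (2014) use spectra of all orders to prove Poisson–Dirichlet limit theorems. Bharadwaj and Rodgers (2024) study large prime factors when the spectra are available only on part of the simplex. Here the order is restricted instead of the domain, and we know of no earlier lower bounds for that problem. On the other side, Linial and Nisan (1990) and Kahn, Linial and Samorodnitsky (1996) examine truncated inclusion and exclusion for arbitrary events, and Benjamini, Gurel-Gurevich and Peled (2012) do so for $k$-wise independent ones.

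As in those papers, and in the parity examples of sieve theory, our examples tilt the true law by a function orthogonal to all statistics of low order. The new difficulty is that the jumps must add up to one. The obvious remedy is to let jumps exchange mass in disjoint pairs, but this only works from $u\approx2k$. To come down to $u\approx k$ we let about $\frac12\log u$ jumps exchange mass at a time, while keeping the tilting function bounded by one.

Section 2 collects representations and estimates. Section 3 proves (b) and the easy half of (a), by the Bonferroni inequalities. Section 4 contains the hard-rod construction, and Section 5 gives the examples behind (a), (c) and (d). Section 6 deals with the $i$ largest jumps, and Section 7 offers some further comments.

## 2. Representations and perturbations of the jumps

*2.1. Sticks.* Let $B_1,B_2,\ldots$ be independent Beta$(1,a)$ variables and $\gamma_l=B_l\prod_{s<l}(1-B_s)$. The $\beta_{(l)}$ are the $\gamma_l$ in decreasing order (Sethuraman, 1994). For a given $u$ we work with the *sticks* $X_l=u\gamma_l$ and the *remainders* $R_l=u-X_1-\cdots-X_l$. The density of $(X_1,\ldots,X_n)$ is

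$$a^nu^{1-a}R_n^{a-1}/(R_0R_1\cdots R_{n-1}),\tag{2.1}$$

and the later sticks depend on the first $n$ only through $R_n$. The event $\mathcal E=\{X_l\le1\text{ for all }l\}$ has probability $\rho(u)$.

*2.2. Null perturbations.* Let $\Phi$ be a function of the sticks with $|\Phi|\le1$. We call it *$k$-null* if $\mathrm E\Phi=0$ and

$$\mathrm E\Big\{\Phi\sum_{l_1,\ldots,l_j\text{ distinct}}h(X_{l_1},\ldots,X_{l_j})\Big\}=0\tag{2.2}$$

for all $j\le k$ and all bounded measurable $h$ that vanish outside $[\delta,u]^j$ for some $\delta>0$. The sums in (2.2) are bounded.

Tilting the law of the sticks by $1\pm\Phi$ and then ordering the $\gamma_l$ gives two members of $\mathcal P_k$. Hence

$$\rho_k^-(u)\le\rho(u)-\mathrm E(\Phi I_{\mathcal E}),\qquad \rho_k^+(u)\ge\rho(u)+\mathrm E(\Phi I_{\mathcal E}).\tag{2.3}$$

We call $\Phi$ *strongly $k$-null* if $\mathrm E(\Phi\mid X_l,\ l\in J)=0$ for every index set $J$ with at most $k$ elements. This implies (2.2), by dominated convergence.

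*2.3. The generalised Dickman function.* Put $f(v)=v^{a-1}\rho(v)$, where $\rho(v)=1$ for $v\le1$. Conditioning on the first stick gives

$$vf(v)=a\int_0^1f(v-x)\,\mathrm dx\qquad\text{for }v>1.\tag{2.4}$$

So $f$ is positive, and continuously differentiable for $v>2$. Write $r=-f'/f$. The next lemma is classical, and more precise asymptotics are available (de Bruijn, 1951; Hensley, 1986). We include a short proof.

LEMMA 2.1. *As $v\to\infty$, $r(v)/\log v\to1$ and*

$$\log\rho(v)=-v\{\log v+\log\log v-1-\log a+o(1)\}.\tag{2.5}$$

PROOF. Differentiating (2.4), and then using (2.4) again, gives for $v>3$

$$r(v)+\frac{a-1}{v}=\frac{af(v-1)}{vf(v)}=\Big[\int_0^1\exp\Big\{-\int_0^zr(v-1+s)\,\mathrm ds\Big\}\mathrm dz\Big]^{-1}.\tag{2.6}$$

Since $\rho$ is non-increasing, the integrand $f(v-1+z)/f(v-1)$ is at most $1+O(1/v)$. Hence $r(v)\ge\frac12$ for large $v$.

For a lower bound, take $v_0$ large and $g(v)=\frac13+\log(v/v_0)$, so that $r>g$ on $[v_0-1,v_0]$. Suppose there is a first $v>v_0$ with $r(v)=g(v)$, and put $\tau=g(v-1)\ge\frac14$. Then (2.6) gives

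$$g(v)+(a-1)/v\ge\tau/(1-e^{-\tau})\ge\tau+\tau e^{-\tau}.$$

This forces $1+a\ge\frac14e^{-1/3}v_0$, which is false for large $v_0$. So $r>g$ on $[v_0,\infty)$.

For an upper bound, take $g(v)=C+\lambda\log v$ with $\lambda>1$ and $C\ge0$. Suppose $r\le g$ on $[v-1,v]$, with equality at $v$, and again put $\tau=g(v-1)$. The outer integral in (2.6) is at least

$$\int_0^1e^{-\tau z}\Big\{1-\frac{\lambda z^2}{2(v-1)}\Big\}\mathrm dz\ge\frac1\tau\Big\{1-e^{-\tau}-\frac{\lambda}{(v-1)\tau^2}\Big\}.$$

The right side of (2.6) is therefore at most $\tau+o(1/v)$, uniformly in $C\ge0$. The left side is at least $\tau+(\lambda+a-1)/v$. This is impossible beyond some $v_1$ not depending on $C$. Choosing $C$ with $r<g$ on $[v_1-1,v_1]$, we get $r<g$ from there on.

Thus $r(v)\sim\log v$. By (2.6), $f(v-1)/f(v)\sim a^{-1}v\log v$, and summing logarithms gives (2.5). ■

In particular, for fixed $c>0$,

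$$\rho(k+ck/\log k)=\rho(k)\exp\{-ck+o(k)\}.\tag{2.7}$$

## 3. What the first $k$ spectra determine

Let $N$ be the number of jumps exceeding $1/u$. For $j\le k$ the binomial moment $S_j(u)=\mathrm E\binom Nj$ is the same for all laws in $\mathcal P_k$.

THEOREM 3.1. *For $u\le k+1$ we have $\rho_k^-(u)=\rho_k^+(u)=\rho(u)$. For fixed $c>0$, uniformly in $u\le k+ck/\log k$,*

$$\rho_k^+(u)-\rho_k^-(u)\le\rho(u)\,(ce^{1+c})^k\,e^{o(k)}.\tag{3.1}$$

PROOF. If $u\le k+1$ then $N\le k$, so that $\Pr\{N=0\}=\sum_{j\le k}(-1)^jS_j(u)$.

In general, the Bonferroni inequalities place $\Pr\{N=0\}$ between the partial sums of orders $k-1$ and $k$. Hence $\rho_k^+(u)-\rho_k^-(u)\le S_k(u)$. Since $S_k$ increases and $\rho$ decreases in $u$, it suffices to treat $u=k+ck/\log k$. Bounding each $1/x_l$ in (1.1) by $u$ leaves a Dirichlet integral:

$$S_k(u)\le\frac{a^k\,\Gamma(a)\,(u-k)^k}{k!\,\Gamma(k+a)}\Big(1-\frac ku\Big)^{a-1}=\rho(k)\,(ec)^k\,e^{o(k)}.$$

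The last step uses Stirling's formula and (2.5). Now apply (2.7). ■

This proves statement (b). The constant $1/c_0=3.59\ldots$ is familiar from Brun's pure sieve, which rests on the same inequalities (Friedlander and Iwaniec, 2010).

## 4. Hard rods of either sign

We need a way for $n$ sticks to exchange mass that cannot be detected from any $n-2$ of them. It is convenient to work with the deficits $z_l=1-X_l$, so that a stick exceeds one when its deficit is negative.

*4.1. A bounded function with vanishing line integrals.* For $n\ge2$ and $0<\Delta<1$, let $H=\{z\in\mathbf R^n:\sum z_l=\Delta\}$ and $T=H\cap(0,\infty)^n$. Write $\nu(z)$ for the number of negative coordinates of $z$.

LEMMA 4.1. *For every measurable $w\colon T\to[0,1]$ there is a measurable function $\psi$ on $H$, vanishing outside $(-1,1)^n$, such that*

(i) *$\psi=w$ on $T$;*

(ii) *$|\psi(z)|\le\{\Delta/(1-\Delta)\}^{\nu(z)}$;*

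(iii) *$\psi$ integrates to zero along every line in $H$ on which only two coordinates vary.*

PROOF. Call a pair $(y,b)$ of vectors in $(0,1)^n$ *alternating* if its $2n$ coordinates are distinct and, read from left to right, come alternately from $y$ and from $b$, starting with $y$. Each $b_l$ is then immediately preceded by some $y_{\pi(l)}$, where $\pi$ is a permutation. Put $s_l=b_l-y_{\pi(l)}$. If $b-y\in H$, then $s\in T$.

Define $K(y,b)=\mathrm{sgn}(\pi)\,w(s)$ for alternating pairs, and $K(y,b)=0$ for all other pairs in $\mathbf R^n\times\mathbf R^n$. Let

$$\psi(z)=(1-\Delta)^{-n}\int_{(0,1)^n}K(b-z,b)\,\mathrm db.$$

This vanishes outside $(-1,1)^n$, and also when a coordinate of $z$ is zero.

Exchanging two coordinates of $y$ leaves $s$ unchanged and reverses the sign of $K$. For fixed $b$, this exchange is a reflection of each line on which only those two coordinates vary. Fubini's theorem gives (iii).

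Suppose $z\in T$ and that $(y,b)=(b-z,b)$ is alternating. Then $y_l<b_l$, so $y_l\le y_{\pi(l)}$ for every $l$. This forces $\pi$ to be the identity, and $s=z$. Alternation now says that the rods $[b_l-z_l,b_l]$ are disjoint and lie in $(0,1)$. Each of their $n!$ possible orders contributes the volume $(1-\Delta)^n/n!$, which proves (i).

For (ii), fix $z$ with non-zero coordinates, and let $\Omega$ be the set of $b$ for which $(b-z,b)$ is alternating. It suffices to show that

$$\mathrm{vol}(\Omega)\le(1-\Delta)^{n-\nu(z)}\Delta^{\nu(z)}.\tag{4.1}$$

For $b\in\Omega$, the function

$$F(t)=\sum_l\big(I\{t\ge y_l\}-I\{t\ge b_l\}\big)$$

takes only the values 0 and 1, and has integral $\Delta$. Let $p_l=\min(y_l,b_l)$ be the left end of the $l$th rod, and set

$$\omega_l=\int_0^{p_l}\{1-F(t)\}\,\mathrm dt\quad\text{if }z_l>0,\qquad\omega_l=\int_0^{p_l}F(t)\,\mathrm dt\quad\text{if }z_l<0.$$

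The vector $\omega$ lies in a box whose volume is the right side of (4.1).

We claim that $b\mapsto\omega$ is injective. Take $b\ne b'$ in $\Omega$. Among the rods whose positions differ, choose one for which $\min(p_l,p_l')$ is smallest, say with $p_l<p_l'$. Then $F=F'$ on $(0,p_l)$.

If $z_l>0$, then $F'$ steps up at $p_l'$, so it is zero just to the left of that point. If $z_l<0$, then $F'$ steps down at $p_l'$, so it is one just to the left. In both cases the integrand defining $\omega_l'$ has a positive integral over $(p_l,p_l')$. Hence $\omega_l'>\omega_l$, as claimed.

Finally, $\Omega$ is a finite union of disjoint open cells, on each of which the order of the $2n$ points is fixed. Since

$$\int_0^{p_l}F(t)\,\mathrm dt=\sum_m\{(p_l-y_m)_+-(p_l-b_m)_+\},$$

the map $b\mapsto\omega$ is affine on each cell, with an integer matrix. By injectivity, its determinant is at least one in absolute value, and the images of the cells are disjoint. This proves (4.1). ■

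REMARK 4.1. The volume in (i) is the partition function of the hard-rod gas of Tonks (1936), and the cancellation in (iii) is a reflection argument of the kind used by Karlin and McGregor (1959). The essential point is (ii). Up to $n!$ permutations may contribute to $\psi$, yet $|\psi|\le1$ whenever $\Delta\le\frac12$. ■

*4.2. Blocks of sticks.* A *block* is a set of $n\ge2$ consecutive sticks. Its *deficit* $\Delta$ is $n$ minus their sum. We write $R$ for the remainder after the block, and $\nu$ for the number of its sticks that exceed one.

LEMMA 4.2. *On the event $0<\Delta<1$ there is a function $\phi$ of $R$ and the sticks in the block such that, almost surely,*

(i) *$\phi=1$ if $\nu=0$;*

(ii) *$|\phi|\le(1+n/R)^n\{\Delta/(1-\Delta)\}^{\nu}$;*

(iii) *for any two sticks in the block, $\phi$ has conditional mean zero given all the other sticks.*

PROOF. Condition on the sticks outside the block, which fixes $R$ and $\Delta$. By (2.1), the block then has a density on $\{x\in(0,\infty)^n:\sum x_l=n-\Delta\}$ proportional to

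$$q(x)=\prod_{l=1}^{n-1}\frac{R}{R+x_{l+1}+\cdots+x_n},\qquad(1+n/R)^{-n}\le q(x)\le1.$$

Apply Lemma 4.1 with $z_l=1-x_l$ and $w(z)=q(x)$, and put $\phi=\psi(z)/q(x)$. Since $\psi$ vanishes unless every $x_l$ is positive, the three properties follow from those of $\psi$. The explicit formula for $\psi$ shows that $\phi$ is jointly measurable. ■

## 5. What the first $k$ spectra leave undetermined

*5.1. The range of exact determination.* A single block shows that the first part of Theorem 3.1 is sharp.

THEOREM 5.1. *If $k\ge1$ and $u>k+1$, there is a strongly $k$-null $\Phi$ with $\mathrm E(\Phi I_{\mathcal E})>0$. In particular, $\rho_k^-(u)<\rho(u)<\rho_k^+(u)$.*

PROOF. Take the block of the first $k+2$ sticks. Let $A$ be the event that their sum lies in a fixed non-degenerate compact subinterval of $(k+1,\min(u,k+2))$. On $A$ the function $\phi$ of Lemma 4.2 is bounded, so $\Phi=\varepsilon I_A\phi$ has $|\Phi|\le1$ for a small $\varepsilon>0$.

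Any $k$ indices omit two from the block, so $\Phi$ is strongly $k$-null. Also $\mathrm E(\Phi I_{\mathcal E})=\varepsilon\Pr(A\cap\mathcal E)$, which is positive by (2.1) and the positivity of $\rho$. ■

*5.2. The range of asymptotic determination.* We now use many blocks at once. Given $\mathcal E$, a typical stick has a deficit of about $1/\log u$. Blocks of slightly fewer than $\frac12\log u$ sticks will therefore have $\Delta<\frac12$.

THEOREM 5.2. *Fix $c>1$. As $k\to\infty$, uniformly in $u\ge k+ck/\log k$, there is a strongly $k$-null $\Phi$ with $\mathrm E(\Phi\mid\mathcal E)\to1$. Consequently*

$$\rho_k^-(u)=o(\rho(u))\qquad\text{and}\qquad\rho_k^+(u)\ge\{2-o(1)\}\rho(u).$$

PROOF. Fix $c'\in(1,c)$. For large $k$ the assumption implies $k\le k^*$, where $k^*=\lfloor u-c'u/\log u\rfloor$. It therefore suffices to find a suitable strongly $k^*$-null function as $u\to\infty$. Choose $\theta<\theta'<\frac12$ and $\varepsilon>0$ such that

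$$\frac1\theta-c'<\frac1{1+\varepsilon},\qquad\frac{\theta}{1-\varepsilon}<\theta'.\tag{5.1}$$

This is possible because $c'>1$. Put $n=\lfloor\theta\log u\rfloor$ and $u_0=u/(\log u)^2$.

Divide the sticks into consecutive blocks of length $n$. Call a block *regular* if $0<\Delta\le\theta'$ and $R\ge u_0$. Regularity depends only on the block sums, and the number $M$ of regular blocks is bounded. Define

$$A=\{M(n-1)>k^*\},\qquad\Phi=I_A\prod_{\text{regular blocks}}\phi.$$

Since $(1+n/u_0)^n\to1$ and $\theta'/(1-\theta')<1$, Lemma 4.2 gives $|\Phi|\le1$ for large $u$. It also gives $\Phi=I_A$ on $\mathcal E$.

Let $J$ have at most $k^*$ elements. Split $A$ into events according to which blocks are regular. On each such event, some regular block has two indices outside $J$, since otherwise $|J|\ge M(n-1)$. Condition on all sticks except those two. This fixes the block sums, the other factors of $\Phi$, and the sticks indexed by $J$. By Lemma 4.2(iii) the conditional mean of $\Phi$ is zero. Thus $\Phi$ is strongly $k^*$-null.

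It remains to show that $\Pr(A\mid\mathcal E)\to1$. Condition on $\mathcal E$ and on $X_1,\ldots,X_{l-1}$, and suppose $R_{l-1}\ge u_0$. By (2.1), the deficit $Z_l=1-X_l$ then has density proportional to $f(R_{l-1}-1+z)$ on $(0,1)$. By Lemma 2.1, for large $u$ the logarithmic derivative of this density lies between $-(1+\varepsilon)\log u$ and $-(1-\varepsilon)\log u$.

Likelihood ratio ordering and the quantile transform now provide, conditionally on $\mathcal E$, independent and identically distributed pairs $(\zeta_l^-,\zeta_l^+)$ such that

$$\zeta_l^-\le Z_l\le\zeta_l^+\qquad\text{whenever }R_{l-1}\ge u_0.$$

Here $\zeta_l^+$ is exponential with rate $(1-\varepsilon)\log u$. The variable $\zeta_l^-$ is exponential with rate $(1+\varepsilon)\log u$, conditioned to lie below one.

Consider the first $L=\lceil(k^*+2u_0)/(n-1)\rceil$ blocks. They contain

$$Ln=u+\{1/\theta-c'+o(1)\}\,u/\log u$$

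sticks. By Chebyshev's inequality,

$$\sum_{l\le Ln}\zeta_l^-=\{1+o_p(1)\}\frac{u}{(1+\varepsilon)\log u}.$$

The first inequality in (5.1) therefore gives $u-\sum_{l\le Ln}(1-\zeta_l^-)\ge u_0$, with probability tending to one. The summands are non-negative, so on this event induction shows that $R_l\ge u_0$ for every $l\le Ln$.

Each of the $L$ blocks is then regular unless the sum of its $\zeta_l^+$ exceeds $\theta'$. By the second inequality in (5.1) and Chernoff's bound, that happens with probability at most $u^{-\delta}$, for some $\delta>0$. By Markov's inequality it happens for at most $u_0/n$ blocks, with probability tending to one. Then

$$M(n-1)\ge(L-u_0/n)(n-1)\ge k^*+u_0,$$

so $A$ occurs. The final assertions follow from (2.3). ■

COROLLARY 5.1. *Let $d_k$ be the largest Kolmogorov distance between the laws of $x_1$ and $\beta_{(1)}$ over $\mathcal P_k$. As $k\to\infty$,*

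$$e^{-k+o(k)}\le d_k/\rho(k)\le e^{-c_0k+o(k)}.$$

PROOF. The lower bound follows from Theorem 5.2 and (2.7), on letting $c$ decrease to one. For the upper bound put $u^*=k+c_0k/\log k$. For $u\le u^*$ the error is at most $S_k(u^*)$, and for $u>u^*$ it is at most $\rho(u^*)+S_k(u^*)$, by monotonicity. Both terms are at most $\rho(k)e^{-c_0k+o(k)}$, by (2.7) and the proof of Theorem 3.1. ■

*5.3. A largest jump that is never small.* At the cost of doubling $u$, a simpler perturbation removes all of $\mathcal E$.

THEOREM 5.3. *Let $k\ge1$ and $u\ge2k+(1-2^{-1/a})^{-1}$. Then some law in $\mathcal P_k$ has $x_1>1/u$ almost surely.*

PROOF. The variables $-\log(1-B_l)$ are exponential with rate $a$. Hence the remainders $R_1>R_2>\cdots$ form a Poisson process on $(0,u)$ with intensity $a/v$, and the sticks are its gaps. Put $V_0=u$, and let $V_l$ be the largest point below $V_{l-1}-1$, or zero if there is none.

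Let $\mathcal G$ be generated by $V_1,\ldots,V_{k+1}$ and the points below $V_{k+1}$. The event

$$A=\{V_{l-1}-V_l\le2\text{ for }l=1,\ldots,k+1\}$$

is $\mathcal G$-measurable and contains $\mathcal E$. On $A$ we have $V_{l-1}\ge(1-2^{-1/a})^{-1}>1$ for $l\le k+1$.

By the strong Markov property, the point sets in the $k+1$ stretches $(V_l,V_{l-1})$ are conditionally independent given $\mathcal G$. The $l$th set is Poisson on $[V_{l-1}-1,V_{l-1})$. Let $O_l$ be the event that it is empty, and $C_l$ the event that all gaps in the stretch are at most one. These two events are disjoint, since the stretch is longer than one. On $A$,

$$\Pr(O_l\mid\mathcal G)=(1-1/V_{l-1})^a\ge\tfrac12\ge\Pr(C_l\mid\mathcal G).$$

Therefore

$$\Phi=I_A\prod_{l=1}^{k+1}\Big\{I_{C_l}-\frac{\Pr(C_l\mid\mathcal G)}{\Pr(O_l\mid\mathcal G)}\,I_{O_l}\Big\}$$

satisfies $|\Phi|\le1$ and equals one on $\mathcal E$. Given $\mathcal G$, its $k+1$ factors are independent with mean zero.

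Split the sum in (2.2) according to which stretch, if any, contains each of the $j$ sticks. Every resulting term depends only on $\mathcal G$ and on at most $k$ stretches, so it is orthogonal to $\Phi$. Thus $\Phi$ is $k$-null, and tilting by $1-\Phi$ gives the required law. ■

## 6. The $i$ largest jumps

Hjort and Ongaro (2003, Theorem 3.1 and Section 6.2) give the joint density of $(\beta_{(1)},\ldots,\beta_{(i)})$. Let $D(k,i)$ be the supremum, over $\mathcal P_k$, of the total variation distance between that law and the law of $(x_1,\ldots,x_i)$.

THEOREM 6.1. *As $j=k-i\to\infty$, uniformly in $i\ge1$,*

$$D(k,i)=\exp\{-j\log j-j\log\log j+O(j)\}.$$

*Moreover, along any sequence of pairs $(k,i)$, $D(k,i)\to0$ if and only if $k-i\to\infty$.*

PROOF. We begin with the upper bound, taking $j\ge2$. Let

$$U=\{x_1>\cdots>x_i>0:\ 1-x_1-\cdots-x_i\le(j+1)x_i\}.$$

Let $h$ be bounded, and zero outside $U\cap\{x_i\ge\delta\}$. The second spectrum has a density, so there are no ties among the positive jumps. Hence

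$$h(x_1,\ldots,x_i)=\sum_{l_1,\ldots,l_i\text{ distinct}}h(x_{l_1},\ldots,x_{l_i})\,I\{N'=0\},$$

where $N'$ counts the other jumps that exceed $x_{l_i}$. In each non-zero term $N'\le j$, so that $I\{N'=0\}=\sum_{s\le j}(-1)^s\binom{N'}s$. The mean of $h$ is therefore determined by the first $i+j=k$ spectra. The two laws thus agree on $U$, and

$$D(k,i)\le\Pr\Big\{\sum_{l>i}\beta_{(l)}>(j+1)\beta_{(i)}\Big\}.$$

Represent the $\beta_{(l)}$ as the normalised points $G_{(l)}$ of a Poisson process with intensity $ae^{-x}/x$. Given $G_{(i)}=t$, the ratios $G_{(l)}/t$ for $l>i$ are Poisson on $(0,1)$ with intensity $ae^{-tx}/x\le a/x$. Chernoff's bound with $\lambda=\log(j\log j)$ gives

$$D(k,i)\le\exp\Big\{-\lambda j+a\int_0^1\frac{e^{\lambda x}-1}{x}\,\mathrm dx\Big\}.$$

The integral is $O(e^\lambda/\lambda)=O(j)$, as required.

For the lower bound, let $j\ge0$ and $p=i-1$. Consider the event

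$$W=\{\min(\gamma_1,\ldots,\gamma_p)>1-\gamma_1-\cdots-\gamma_p\},$$

taken to be certain if $p=0$. On $W$ the first $p$ weights are the $p$ largest.

We first show that $\Pr(W)\ge\kappa>0$ for all $p$. Reversing the order of $B_1,\ldots,B_p$ turns $W$ into the intersection, over $l\le p$, of the events $\{B_l>\prod_{s\le l}(1-B_s)\}$. These events are increasing in the $B_s$ and have positive probabilities. Their complements have probabilities at most $\max(1,a)\{a/(a+1)\}^{l-1}$, which are summable. By the inequality of Harris (1960), increasing events of independent variables are positively correlated, and the claim follows.

Next we construct a function $\chi$ of $(\gamma_1,\ldots,\gamma_p)$ that vanishes off $W$. For $p\le1$ take $\chi=I_W$. For $p\ge2$, let $q$ be the joint density of these weights, and regard $W$ as an open subset of their simplex.

Tile $\mathbf R^p$ by the cubes $\delta(m+[0,1)^p)$, $m\in\mathbf Z^p$. Retain those whose closures lie in $W$ and for which the $m_l$ are distinct. With $\langle\cdot\rangle$ denoting the fractional part, put

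$$\sigma(x)=\prod_{l<l'}\mathrm{sgn}\big\{(x_l-x_{l'})\big(\langle x_l/\delta\rangle-\langle x_{l'}/\delta\rangle\big)\big\}.$$

On a retained cube $C$ let $\chi(x)=\sigma(x)\inf_Cq/q(x)$, and let $\chi=0$ elsewhere. Then $|\chi|\le1$, and $\sigma$ is a symmetric function of $x$.

Exchanging two fractional parts within a retained cube preserves the sum of the coordinates and reverses the sign of $\chi q$. So $\chi$ has conditional mean zero given all weights except any two of the first $p$. Also $\mathrm E|\chi|\to\Pr(W)$ as $\delta\to0$, and we fix $\delta$ such that $\mathrm E|\chi|\ge\kappa/2$. For $p\le1$ we put $\sigma=1$.

The normalised sequence $(\gamma_{p+1},\gamma_{p+2},\ldots)/(1-\gamma_1-\cdots-\gamma_p)$ is a copy of $(\gamma_1,\gamma_2,\ldots)$, independent of the first $p$ weights. Let $\Phi'$ be a strongly $(j+2)$-null function of this copy, and let $\mathcal E'$ be the event that its terms are all at most $1/u$.

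Then $\Phi=\chi\Phi'$ is strongly $k$-null. Indeed, a set of at most $k$ indices either omits two of the first $p$, or contains at most $k-p+1=j+2$ later ones. In the first case we use the property of $\chi$. In the second we condition on the first $p$ weights and use that of $\Phi'$.

Tilt by $1+\Phi$, and consider the following function of the $i$ largest jumps:

$$g=\sigma(x_1,\ldots,x_p)\,I\{x_i\le(1-x_1-\cdots-x_p)/u\}.$$

Since $\Phi$ vanishes off $W$,

$$2D(k,i)\ge\mathrm E(\Phi g)=\mathrm E|\chi|\;\mathrm E(\Phi'I_{\mathcal E'})\ge\tfrac12\kappa\,\mathrm E(\Phi'I_{\mathcal E'}).\tag{6.1}$$

For large $j$, take $\Phi'$ from Theorem 5.2 with $u=(j+2)\{1+2/\log(j+2)\}$. Then $\mathrm E(\Phi'I_{\mathcal E'})=\{1-o(1)\}\rho(u)$, and (2.5) gives the stated rate.

For any fixed $j\ge0$, take $\Phi'$ from Theorem 5.1 with $u=j+4$. Then (6.1) gives a positive lower bound that does not depend on $i$. Since $D(k,i)$ is non-decreasing in $i$, this also covers $i>k$, and the last assertion follows. ■

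## 7. Concluding remarks

*7.1. Two other descriptions of $\mathcal P_k$.* The law of the first $j$ size-biased picks is the $j$th spectrum multiplied by $\prod_{l\le j}x_l/(1-x_1-\cdots-x_{l-1})$. So $\mathcal P_k$ consists of the laws whose first $k$ size-biased picks are distributed as $(\gamma_1,\ldots,\gamma_k)$.

Likewise, the probability of a given configuration of ties in a sample, with group sizes $n_1,\ldots,n_j$, is the integral of $x_1^{n_1}\cdots x_j^{n_j}$ against the $j$th spectrum. These moments identify the spectrum. So $\mathcal P_k$ also consists of the laws that obey the Ewens sampling formula, at every sample size, for all configurations with at most $k$ groups. Theorem 5.3 shows that such a prior may always have an atom of size larger than $1/(2k+O(1))$.

*7.2. Stronger constraints.* The tilts in Theorems 5.1, 5.2 and 6.1 preserve the joint law of any $k$ of the weights $\gamma_l$, whatever their indices. The tilted laws also have density at most two with respect to the true one. Adding these requirements would therefore not improve the bounds.

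*7.3. What is not settled.* The exact constant in the threshold $k+ck/\log k$, if one exists, lies between $c_0$ and $1$. Our value $1$ comes from the restriction $\Delta\le\frac12$ in Remark 4.1.

The smallest $u$ with $\rho_k^-(u)=0$ is located less precisely. It lies between $k+\{c_0-o(1)\}k/\log k$ and $2k+O(1)$, and we do not know whether it is asymptotic to $k$. Extending Theorem 5.2 to reach such a conclusion would require a treatment of the rare configurations in $\mathcal E$ whose blocks have large deficits.
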